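\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rms}[1]{\left\|#1\right\|_{L^2}}
\newcommand{\tmax}{\tau_{max}}

\begin{document}
\title{A Short Proof of Linear Speedup for Asynchronous Multi-Agent TD Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When $N$ agents pool their temporal difference (TD) updates to evaluate a policy, the number of iterations they need can drop by a factor of $N$. Dal Fabbro, Adibi, Mitra and Pappas proved that this speedup survives Markovian sampling and bounded asynchronous delays. In this paper, we give a short, self-contained proof of their theorem. We regard the algorithm as a stable linear system with one input, which collects the effects of both sampling and staleness. Up to a small remainder, inputs that are far apart in time are orthogonal, so the result follows from Pythagoras' theorem and a single induction. The proof needs no additional assumption. It also improves the convergence exponent by a factor equal to the sum of the mixing time and the maximum delay.
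\end{abstract}

\section{Introduction}
Reinforcement learning consumes large amounts of data, and a natural remedy is to let several agents collect the data in parallel. For TD learning, cooperation among $N$ agents is known to give an $N$-fold speedup even when each agent observes a single Markovian trajectory~\cite{khodadadian}. Over a real network, however, the agents' updates reach the server late, each with its own delay. Dal Fabbro, Adibi, Mitra and Pappas~\cite{source} modelled this situation by the algorithm \texttt{AsyncMATD}, and showed that the speedup persists for bounded, time-varying delays.

Like the single-agent analyses in~\cite{bhandari,srikant}, their proof expands the squared error over one iteration. This produces a cross term between the error and the noise, which~\cite{source} controls through several nested decompositions. The resulting delayed recursion is solved with a lemma from~\cite{feyz}, and the first iterations are treated by a separate argument. The simplest version of this approach that we know is due to Mitra~\cite{mitra}, for one agent without delays. It bounds the first iterates, splits the cross term into four parts, proves by induction that the iterates are bounded in mean square, and then returns to the recursion to extract a rate. Adibi et al.~\cite{adibi} use such an induction for one agent with delays. The cross term is also the main burden in the analysis of the delay-adaptive multi-agent algorithm of~\cite{dasa}.

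\textbf{Contributions.} We prove the main theorem of~\cite{source} without forming the cross term. We unroll the steady-state dynamics and bound the accumulated perturbation by orthogonality. This takes just two estimates on the perturbation, and both come from the same Lipschitz inequality. One induction, started at time zero, then gives stability, the rate and the speedup together. There is no delayed recursion to solve and no separate stability argument for the first iterations. The resulting bound, Theorem~\ref{th:main}, is stronger than the original one.

The ingredients have precedents. The closest in method is the work of Qu and Wierman~\cite{qu} on Q-learning, where an unrolled recursion is split into shifted martingale differences and a small drift, for iterates that are almost surely bounded. Grouping such differences by residue classes is a standard device, used recently for Markovian stochastic gradient descent in~\cite{sarkar}. Both of these papers close their estimates by induction. The linear-system view of TD learning appears, for tabular problems with i.i.d.\ data, in~\cite{lee}. We take conditioning one mixing time into the past from~\cite{bhandari,srikant}, induction on second moments from~\cite{mitra,adibi}, and the variance computation at the fixed point from~\cite{source}. Our part is to apply orthogonality in mean square to the whole perturbation, against an envelope that already contains the factor $N^{-1/2}$.

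\section{System Model and Problem Formulation}
We work in the model of~\cite{source}. A fixed policy $\mu$, played in a Markov decision process with finite state space $\mathcal S$ and discount factor $\gamma\in(0,1)$, induces a transition matrix $P_\mu$ and rewards satisfying $|R_\mu(s)|\le\bar r$. We write $\|\cdot\|$ for the Euclidean norm and for the associated operator norm.

\textbf{Policy Evaluation with Linear Function Approximation.} The value of a state $s$ under $\mu$ is approximated by $\langle\phi_s,\theta\rangle$, where $\theta\in\mathbb R^m$ is to be learned. The features satisfy $\|\phi_s\|\le1$, and the matrix $\Phi$ with rows $\phi_s^\top$ has full column rank. An observation $o=(s,R_\mu(s),s')$ determines the TD direction~\cite{sutton}
\begin{equation}\label{eq:g}
g(\theta,o)=\big(R_\mu(s)+\langle\gamma\phi_{s'}-\phi_s,\theta\rangle\big)\phi_s .
\end{equation}

\textbf{Asynchronous multi-agent TD Learning.} Agent $i\in\{1,\dots,N\}$ follows a Markov chain $(s_{i,k})_{k\ge0}$ with transition matrix $P_\mu$, and observes $o_{i,k}=(s_{i,k},R_\mu(s_{i,k}),s_{i,k+1})$. The $N$ chains start from a fixed state $s_0$ and are independent. From a fixed $\theta_0$, the \texttt{AsyncMATD} server computes
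\begin{equation}\label{eq:update}
\theta_{k+1}=\theta_k+\alpha v_k,\quad
v_k=\frac1N\sum_{i=1}^N g(\theta_{t_{i,k}},o_{i,t_{i,k}}).
\end{equation}
Here $\alpha>0$ is the step size, $\tau_{i,k}$ is the delay of agent $i$ at time $k$, and $t_{i,k}=(k-\tau_{i,k})_+$, with $(a)_+=\max\{a,0\}$.

\begin{assumption}\label{as:delay}
All delays belong to $\{0,\dots,\tmax\}$, for some integer $\tmax\ge1$.
\end{assumption}

The delay sequence is arbitrary but fixed. Random delays that are independent of the observations are covered by conditioning on them.\footnote{The same convention is implicit in~\cite{source}, where $\E[\delta^2_{t_{i,k}}]$ is bounded by $\max_j\E[\delta_j^2]$ (in the notation of Section~\ref{sec:main}). The theorem is false if the delays may be chosen from the data. Take two states with rewards $\pm1$, all transition probabilities $1/2$, $\phi_s\equiv1/2$ and $\tmax=1$, so that $\theta^*=0$ and $\tau\le2$. Let each agent deliver whichever of its last two observations has the larger reward. Then $4\E[v_k]\ge1-\E[\delta_k]-\E[\delta_{k-1}]$ for $k\ge2$, which forces $\limsup_k\E[\delta_k]\ge1/2$ however small $\alpha$ is.}

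\textbf{Objective and Challenges.} We seek a mean-square error bound whose leading noise term is proportional to $1/N$. The summands of $v_k$ are not independent, because they are evaluated at iterates that depend on every agent's data. Moreover, no projection keeps these iterates bounded.

\section{Main result}\label{sec:main}
Before stating the theorem, we recall the steady-state and mixing quantities that appear in it.

\begin{assumption}\label{as:mix}
The matrix $P_\mu$ is irreducible and aperiodic.
\end{assumption}

Let $\pi$ be the stationary distribution, and let $\E_\pi$ denote expectation over $s\sim\pi$ and $s'\sim P_\mu(\cdot|s)$. Let $\omega\in(0,1]$ be the smallest eigenvalue of $\Sigma=\E_\pi[\phi_s\phi_s^\top]$. The steady-state direction $\bar g(\theta)=\E_\pi[g(\theta,o)]$ is affine, with linear part $-A$, where $A=\E_\pi[\phi_s(\phi_s-\gamma\phi_{s'})^\top]$. The matrix $A$ is invertible by~\eqref{eq:pos} below, so $\bar g$ has a unique zero $\theta^*$, and
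\begin{equation}\label{eq:gbar}
\bar g(\theta)=-A(\theta-\theta^*).
\end{equation}
This $\theta^*$ is the solution of the projected Bellman equation~\cite{tvr}.

\begin{definition}\label{def:mix}
The mixing time $\tau_\epsilon$ is the least $t$ for which
\[
\big\|\E[g(\theta,o_{i,k})\,|\,o_{i,0}]-\bar g(\theta)\big\|\le\epsilon(\|\theta\|+1)
\]
holds for all $k\ge t$, all $\theta$ and $i$, and every initial observation $o_{i,0}$.
\end{definition}

Geometric ergodicity gives $\tau_\epsilon=O(\log(1/\epsilon))$~\cite{levin}. As in~\cite{source}, fix an integer $q\ge2$ and put $\tau=\tau_{\alpha^q}$, $\delta_k=\|\theta_k-\theta^*\|$ and $\sigma=\max\{1,\bar r,\|\theta^*\|,\delta_0\}$. We abbreviate
\[
\lambda\triangleq\omega(1-\gamma)\le1,\qquad h\triangleq\tau+\tmax\ge1 .
\]

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:delay} and~\ref{as:mix} hold, and let $\alpha\le\lambda/(1024h)$. Then, for every $T\ge0$, the iterates~\eqref{eq:update} satisfy
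\begin{equation}\label{eq:main}
\E[\delta_T^2]\le12\sigma^2e^{-\alpha\lambda T/2}
+\frac{3072\,h\sigma^2}{\lambda}\Big(\frac\alpha N+\alpha^3\Big).
\end{equation}
\end{theorem}

\textbf{Discussion:} Theorem~1 of~\cite{source} asserts that, for some universal constants $C_0,\dots,C_3$, if $\alpha\le\lambda/(C_0h)$ and $T\ge\tau+2\tmax$, then
\[
\E[\delta_T^2]\le C_1\sigma^2e^{-\alpha\lambda T/(2h)}
+\frac{h\sigma^2}{\lambda}\Big(\frac{C_2\alpha}N+C_3\alpha^3\Big).
\]
Since $h\ge1$, this follows from~\eqref{eq:main} with $C_0=1024$, $C_1=12$ and $C_2=C_3=3072$.

\textit{Effect of asynchronous delays.} The exponent in~\eqref{eq:main} is not divided by $h$. Delays therefore slow the transient only by restricting the step size. For one agent, this was shown in~\cite[Theorem~2]{adibi}.

\textit{Linear convergence speedup.} Take $\alpha=2\log(NT)/(\lambda T)$, with $T$ large enough that the step-size condition holds and $\alpha^2\le1/N$. Then~\eqref{eq:main} becomes
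\[
\E[\delta_T^2]=O\Big(\frac{\sigma^2h\log(NT)}{\lambda^2NT}\Big).
\]
The corresponding bound in~\cite{source} has $h^2$ in place of $h$.

\section{Proof of the main result}
Throughout, $\alpha$ satisfies the hypothesis of Theorem~\ref{th:main}, and
\[
B\triangleq I-\alpha A,\quad
\rho\triangleq1-\frac{\alpha\lambda}4,\quad
\kappa\triangleq\sqrt{\frac{\alpha h}\lambda}\le\frac1{32}.
\]
Let $\mathcal F_k$ be generated by the observations $o_{i,j}$ of all agents with $j\le k$. Write $\E_k=\E[\,\cdot\,|\mathcal F_k]$ and $\rms X=(\E\|X\|^2)^{1/2}$. Both $\theta_k$ and $v_k$ are $\mathcal F_k$-measurable. By~\eqref{eq:g}, the maps $g(\cdot,o)$ and $\bar g$ are $2$-Lipschitz, and $\|g(\theta^*,o)\|\le3\sigma$.

We need two elementary facts. The first is the familiar contraction of the steady-state dynamics~\cite{tvr,bhandari}.

\begin{lemma}\label{lem:B}
$\|B\|\le\rho^2$.
\end{lemma}
\begin{proof}
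Under $\E_\pi$, both $s$ and $s'$ have law $\pi$. By Cauchy--Schwarz, $\E_\pi[\langle\phi_s,x\rangle\langle\phi_{s'},x\rangle]\le x^\top\Sigma x$, and so
\begin{equation}\label{eq:pos}
x^\top Ax\ge(1-\gamma)x^\top\Sigma x\ge\lambda\|x\|^2 .
\end{equation}
As $\|A\|\le2$, we get $\|B\|^2\le1-2\alpha\lambda+4\alpha^2\le1-\alpha\lambda\le\rho^4$.
\end{proof}

\begin{lemma}\label{lem:orth}
If $Z_k$ is an $\mathcal F_k$-measurable random vector for each $0\le k<T$, then
\[
\rms{\sum_kZ_k}\le\Big(h\sum_k\rms{Z_k}^2\Big)^{1/2}
+\sum_{k\ge h}\rms{\E_{k-h}Z_k}.
\]
\end{lemma}
\begin{proof}
Let $Y_k=Z_k-\E_{k-h}Z_k$ for $k\ge h$, and $Y_k=Z_k$ otherwise. Then $\rms{Y_k}\le\rms{Z_k}$, and $Y_k$ is orthogonal in $L^2$ to every $Y_j$ with $j\le k-h$. Pythagoras' theorem within each residue class modulo $h$, and Cauchy--Schwarz across the $h$ classes, give $\rms{\sum_kY_k}^2\le h\sum_k\rms{Z_k}^2$. The triangle inequality finishes the proof.
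\end{proof}

\textbf{Outline of the proof.} Put $x_k\triangleq\theta_k-\theta^*$ and $w_k\triangleq v_k-\bar g(\theta_k)$. By~\eqref{eq:update} and~\eqref{eq:gbar}, $x_{k+1}=Bx_k+\alpha w_k$, and hence
\begin{equation}\label{eq:unroll}
x_T-B^Tx_0=\alpha\sum_{k=0}^{T-1}B^{T-1-k}w_k ,
\end{equation}
where $B^T$ is the $T$-th power of $B$. We bound $w_k$ and $\E_{k-h}w_k$, and then apply Lemma~\ref{lem:orth} to this sum. All quantities are measured against the decreasing envelope
\[
u_k\triangleq\sigma\big(\rho^k+N^{-1/2}+\alpha\big),
\]
defined for all integers $k$, including negative ones. It satisfies
\begin{equation}\label{eq:env}
\rho^\ell u_k\le u_{k+\ell}\qquad(\ell\ge0).
\end{equation}

\textit{Bounding $w_k$.} As long as the error stays within the envelope, so does the perturbation. The part of it that can be predicted $h$ steps ahead is smaller by a factor of order $\alpha h$.

\begin{lemma}\label{lem:w}
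Suppose that $\rms{x_j}\le2u_j$ for $0\le j\le k$. Then
\begin{align}
\rms{w_k}&\le11\,u_{k-h},\label{eq:size}\\
\rms{\E_{k-h}w_k}&\le64\,\alpha h\,u_{k-2h}\quad\text{if }k\ge h.\label{eq:bias}
\end{align}
\end{lemma}
\begin{proof}
Replacing every iterate in $w_k$ by one point $\theta$ gives
\[
W_k(\theta)\triangleq\frac1N\sum_{i=1}^Ng(\theta,o_{i,t_{i,k}})-\bar g(\theta).
\]
By the Lipschitz property, for any $\theta$, random or not,
\begin{equation}\label{eq:freeze}
\rms{w_k-W_k(\theta)}\le4\max_{(k-h)_+\le j\le k}\rms{\theta_j-\theta}.
\end{equation}
If $k\ge h$, then $t_{i,k}\ge(k-h)+\tau$ for every $i$. Given $\mathcal F_{k-h}$, the chain of agent $i$ restarts from $o_{i,k-h}$, by the Markov property and the independence of the agents. Definition~\ref{def:mix} therefore gives, for every $\mathcal F_{k-h}$-measurable $\theta$,
\begin{equation}\label{eq:mix}
\|\E_{k-h}W_k(\theta)\|\le\alpha^2\big(\|\theta-\theta^*\|+2\sigma\big).
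\end{equation}

For~\eqref{eq:size}, take $\theta=\theta^*$. The right side of~\eqref{eq:freeze} is at most $8u_{k-h}$, so it suffices to show $\rms{W_k(\theta^*)}\le3u_{k-h}$. Now $W_k(\theta^*)$ is an average of $N$ independent vectors of norm at most $3\sigma$. If $k<h$, we are done because $\sigma\le u_{k-h}$. If $k\ge h$, its variance is at most $9\sigma^2/N$ and, by~\eqref{eq:mix}, its mean has norm at most $2\alpha^2\sigma$. Thus
\[
\rms{W_k(\theta^*)}\le3\sigma N^{-1/2}+2\alpha^2\sigma\le3u_{k-h}.
\]

For~\eqref{eq:bias}, take $\theta=\theta_{k-h}$. For $k-h\le j<k$, the bound~\eqref{eq:size} at time $j$ yields
\[
\rms{v_j}\le\rms{w_j}+2\rms{x_j}\le15u_{k-2h}.
\]
Summing at most $h$ steps of~\eqref{eq:update}, we see that the right side of~\eqref{eq:freeze} is at most $60\alpha h\,u_{k-2h}$. Since $\E_{k-h}$ does not increase the $L^2$ norm, \eqref{eq:mix} gives
\[
\rms{\E_{k-h}w_k}\le60\alpha h\,u_{k-2h}+\alpha^2(2u_{k-h}+2\sigma).
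\]
The last term is at most $4\alpha u_{k-2h}$, because $\alpha\le1$ and $\alpha\sigma\le u_{k-2h}$.
\end{proof}

\textit{Concluding the proof.} We show by induction on $T\ge0$ that
\begin{equation}\label{eq:track}
\rms{x_T-B^Tx_0}\le32\kappa\,u_T .
\end{equation}
For $T=0$ the left side vanishes. Suppose that~\eqref{eq:track} holds at all times $j<T$. Since $\|B^jx_0\|\le\sigma\rho^j\le u_j$ and $32\kappa\le1$, we have $\rms{x_j}\le2u_j$ at these times. Hence Lemma~\ref{lem:w} applies to every $k<T$. With $\ell=T-1-k$, Lemma~\ref{lem:B} and~\eqref{eq:env} give
\[
\|B^\ell\|\,u_{k-h}\le\|B^\ell\|\,u_{k-2h}
\le\rho^\ell u_{T-1-2h}\le\rho^\ell u_{T-3h}.
\]
Apply Lemma~\ref{lem:orth} to~\eqref{eq:unroll}, with $Z_k=\alpha B^{T-1-k}w_k$. Using $\sum_\ell\rho^{2\ell}\le\sum_\ell\rho^\ell\le4/(\alpha\lambda)$, we obtain
\begin{align*}
\rms{x_T-B^Tx_0}
&\le\Big(11\alpha\sqrt{\tfrac{4h}{\alpha\lambda}}
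+64\alpha^2h\,\tfrac4{\alpha\lambda}\Big)u_{T-3h}\\
&=(22\kappa+256\kappa^2)\,u_{T-3h}\\
&\le30\kappa\,\rho^{-3h}u_T .
\end{align*}
As $\rho^{3h}\ge1-3\alpha\lambda h/4\ge15/16$, this proves~\eqref{eq:track}. It follows that
\[
\rms{x_T}\le2\sigma\rho^T+32\kappa\sigma N^{-1/2}+32\kappa\sigma\alpha .
\]
Squaring, and using $(a+b+c)^2\le3(a^2+b^2+c^2)$ and $\rho^{2T}\le e^{-\alpha\lambda T/2}$, gives~\eqref{eq:main}.\hfill$\square$

\section{Conclusion and Future Work}
We derived the linear speedup theorem of~\cite{source}, with a better exponent, from an orthogonality inequality and one induction. The intermediate bound~\eqref{eq:track} also shows that the iterates of \texttt{AsyncMATD} stay close to the noiseless, undelayed TD trajectory at every time. Natural next steps are to replace Pythagoras' theorem by a martingale moment inequality in search of high-probability bounds, and to examine whether the delay-adaptive scheme of~\cite{dasa} admits an equally short analysis.

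\end{document}
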